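# A short proof of the cubic bound on the diameter of the transportation polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Stougie's theorem that every $m\times n$ transportation polytope has diameter $O(\max\{m,n\}^3)$. A single formula defines a curve along the edges of the polytope from the North-West Corner solution to any given vertex. Counting its straight pieces gives the bound $2mn(m+n-1)$, whether or not the polytope is degenerate.

The transportation problem, which goes back to Hitchcock [6], asks how to ship goods from $m$ sources to $n$ destinations. Its constraints are given by real supplies $r_1,\dots,r_m\ge 0$ and demands $c_1,\dots,c_n\ge 0$ with the same total. The *transportation polytope* $T$ consists of the $m\times n$ matrices $X=(x_{ij})$ that satisfy

$$\sum_{j=1}^n x_{ij}=r_i,\qquad \sum_{i=1}^m x_{ij}=c_j,\qquad x_{ij}\ge 0\qquad (1\le i\le m,\ 1\le j\le n).$$

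The union of the vertices and edges of $T$ is its *skeleton*. The *diameter* of $T$ is the least $d$ such that any two vertices are joined by a path of at most $d$ edges.

Dyer and Frieze [4] bounded this diameter by a polynomial in $m$ and $n$, and Stougie [9] obtained $O(\max\{m,n\}^3)$. Stougie's proof pivots the support of a vertex into a caterpillar and identifies caterpillars with North-West Corner solutions for permuted rows and columns. It then sorts the permutations, using a separate analysis of problems with two rows.

Sharper bounds followed. Van den Heuvel and Stougie [5] gave a quadratic one, Brightwell, van den Heuvel and Stougie [2] gave $8(m+n-2)$, and Hurkens lowered the constant (see [3]). Finally, Borgwardt, De Loera and Finhold [1] proved the Hirsch bound $m+n-1$ by a more elaborate algorithm. The simplest earlier method that we know of is the one behind [2] and Hurkens's bound, which in its barest form gives a quadratic estimate. It makes a chosen entry positive, pivots until that entry is alone in its row or column, deletes this row or column, and applies induction.

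We do not improve these bounds. Our aim is a simpler proof of Stougie's theorem. To reach a vertex $X$, we *ship the entries of $X$ gradually, leaves first, and route whatever remains by the North-West Corner rule.* This describes the whole path at once. There are no pivots to choose or analyse, no induction on the size of the problem, and no special treatment of degeneracy. The idea of travelling through North-West Corner solutions comes from [9], and that of removing leaves comes from [2] and Hurkens's work. Following a solution while the right-hand side moves is the usual device of parametric linear programming.

We begin with a standard fact (cf. [7]), whose proof we include. The *margins* of an $m\times n$ matrix $A$ are its row and column sums. Let $G(A)$ be the undirected bipartite graph with a node for each row, a node for each column, and an arc $(i,j)$ whenever $a_{ij}\ne0$. We keep the words "vertex" and "edge" for the polytope.

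**Lemma 1** *Let $Z\in T$.*

*(a) If $Z$ is a vertex, then $G(Z)$ is a forest.*

*(b) If there is a position $e=(i,j)$ such that no cycle of $G(Z)$ avoids $e$, then $Z$ lies on the skeleton.*

PROOF. (a) Given a cycle, add $\varepsilon$ and $-\varepsilon$ alternately to its entries. The result lies in $T$ for small $\varepsilon$ of either sign, so $Z$ is not a vertex.

(b) The points of $T$ that vanish wherever $Z$ does form a face $F$ containing $Z$. Suppose two distinct points of $F$ agree in position $e$. Their difference $D\neq 0$ has zero margins, so $G(D)$ has no node of degree 1 and therefore contains a cycle. This is a cycle of $G(Z)$ avoiding $e$, a contradiction. Hence one coordinate determines a point of $F$, and $\dim F\le1$. $\square$

Next we write the North-West Corner rule in its familiar form as a monotone coupling (see [8]). For a non-negative matrix $A$, let $R_i$ be the total of its first $i$ rows and $C_j$ the total of its first $j$ columns, with $R_0=C_0=0$. Define $N(A)$ to be the matrix whose $(i,j)$ entry is the length of $[R_{i-1},R_i]\cap[C_{j-1},C_j]$:

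$$N(A)_{ij}=\max\bigl\{0,\ \min\{R_i,C_j\}-\max\{R_{i-1},C_{j-1}\}\bigr\}.\tag{1}$$

The row intervals and the column intervals subdivide the same interval $[0,R_m]=[0,C_n]$, so $N(A)$ has the same margins as $A$. Moreover, $N(A)$ is a continuous function of these margins alone.

**Lemma 2** *(a) For every non-negative matrix $A$, the graph $G(N(A))$ is a forest.*

*(b) On any line segment of non-negative matrices, $N$ is piecewise affine with at most $mn$ pieces.*

PROOF. (a) The arcs correspond to the intersections of positive length, and these have disjoint interiors. If there is a cycle, take its arc $(i,j)$ whose intersection is rightmost. The two neighbouring arcs on the cycle show that $[R_{i-1},R_i]$ and $[C_{j-1},C_j]$ both extend further left than their intersection does. This is impossible.

(b) Each difference $R_i-C_j$ is affine on the segment, so it changes sign at most once. It can do so only if $0<i<m$ and $0<j<n$. These sign changes cut the segment into at most $(m-1)(n-1)+1\le mn$ pieces. On each piece the numbers $R_0,\dots,R_m,C_0,\dots,C_n$ keep their order, so (1) is affine there. $\square$

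We can now write down the path.

**Lemma 3** *For every vertex $X$ of $T$, the skeleton contains a polygonal curve from $N(X)$ to $X$ with at most $mn(m+n-1)$ segments.*

PROOF. By Lemma 1(a), $G(X)$ is a forest, so it has $p\le m+n-1$ arcs. By repeatedly removing a leaf, number them $e_1,\dots,e_p$ so that each $e_h$ has an end node $v_h$ lying on none of $e_{h+1},\dots,e_p$.

Start with $A=X$. In phase $k$, for $k=1,\dots,p$, lower the entry of $A$ in position $e_k$ linearly to $0$. Follow the point

$$Z=(X-A)+N(A).\tag{2}$$

Both summands are non-negative and $N(A)$ has the margins of $A$, so $Z\in T$. As $A$ goes from $X$ to $0$, the point $Z$ moves continuously from $N(X)$ to $X$. By Lemma 2(b) it traces at most $mn$ segments in each phase.

By Lemma 1(b), it remains to show that during phase $k$ no cycle of $G(Z)$ avoids $e_k$. Every arc of $G(Z)$ is one of $e_1,\dots,e_k$ or belongs to the forest $G(N(A))$. A cycle avoiding $e_k$ would therefore contain some $e_h$ with $h<k$. Take the least such $h$. All arcs of $G(X)$ at $v_h$ are among $e_1,\dots,e_h$, so the row or column $v_h$ is already zero in $A$, and hence also in $N(A)$. The other arc of the cycle at $v_h$ must then be some $e_g$ with $g<h$, contradicting the choice of $h$. $\square$

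**Theorem 1** *Every $m\times n$ transportation polytope has diameter at most $2mn(m+n-1)$, and hence $O(\max\{m,n\}^3)$.*

PROOF. Any two vertices $X$ and $Y$ have the same margins, so $N(X)=N(Y)$. By Lemma 3 they are joined by a curve in the skeleton with at most $2mn(m+n-1)$ segments. A face that contains the midpoint of a segment in $T$ contains the whole segment, so each segment lies in a single edge or vertex. These edges and vertices form a connected subgraph of the skeleton that contains $X$ and $Y$ and has at most $2mn(m+n-1)$ edges. $\square$

As an illustration, take supplies $(3,3)$ and demands $(2,2,2)$. Let $X$ be the last matrix below, and choose $e_1=(1,3)$ and $e_2=(1,2)$. The curve (2) is

$$\begin{pmatrix}2&1&0\\0&1&2\end{pmatrix}\to\begin{pmatrix}2&0&1\\0&2&1\end{pmatrix}\to\begin{pmatrix}1&0&2\\1&2&0\end{pmatrix}\to\begin{pmatrix}0&1&2\\2&1&0\end{pmatrix}.$$

Phase 1 accounts for the first two edges and phase 2 for the third. After that $Z$ stays at $X$.

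Theorem 1 is the main theorem of [9] in full, with an explicit constant. Stougie also observes that the particular paths built in [9] use only exchanges on $2\times2$ submatrices. We make no such claim for the curve (2), whose edges may correspond to longer cycles.

**References**

[1] S. Borgwardt, J.A. De Loera and E. Finhold, The diameters of network-flow polytopes satisfy the Hirsch conjecture, *Mathematical Programming 171*, 2018, 283–309; arXiv:1603.00325.

[2] G. Brightwell, J. van den Heuvel and L. Stougie, A linear bound on the diameter of the transportation polytope, *Combinatorica 26*, 2006, 133–139.

[3] J.A. De Loera and E.D. Kim, Combinatorics and geometry of transportation polytopes: an update, arXiv:1307.0124, 2013.

[4] M.E. Dyer and A.M. Frieze, Random walks, totally unimodular matrices, and a randomised dual simplex algorithm, *Mathematical Programming 64*, 1994, 1–16.

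[5] J. van den Heuvel and L. Stougie, A quadratic bound on the diameter of the transportation polytope, technical report, 2002 (result quoted from [3]).

[6] F.L. Hitchcock, The distribution of a product from several sources to numerous localities, *Journal of Mathematics and Physics 20*, 1941, 224–230.

[7] V. Klee and C. Witzgall, Facets and vertices of transportation polytopes, in G.B. Dantzig and A.F. Veinott (eds.), *Mathematics of the decision sciences, Part 1*, American Mathematical Society, Providence, 1968, 257–282.

[8] G. Peyré and M. Cuturi, *Computational optimal transport*, arXiv:1803.00567, 2018.

[9] L. Stougie, A polynomial bound on the diameter of the transportation polytope, SPOR-Report 2002-15, Technische Universiteit Eindhoven, 2002.
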